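\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{Sharp limits on the dimension-free convergence rates certified by Lyapunov functions built from objective values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We call a Lyapunov function value-based if it is non-increasing from every state of the algorithm and depends on the objective only through the minimizer, the minimum, and the values on a low-dimensional affine subspace determined by the state. The usual sum of an optimality gap and a quadratic form is an example. We find the best dimension-free rate that such functions can certify, over all deterministic first-order algorithms. For smooth, strongly convex objectives with condition number $\kappa$ and one gradient evaluation per step, the best factor for the squared error is $1-\sqrt{2/\kappa}+\mathcal O(1/\kappa)$. The factor $(1-1/\sqrt\kappa)^2$ of the fastest algorithms is therefore out of reach for large $\kappa$. With a fixed number $q$ of evaluations per step, the constant $\sqrt2$ becomes $\sqrt2+2(q-1)$. For convex objectives and one evaluation per step, the constant in Nesterov's classical bound is asymptotically the best that can be certified. Finally, for linear algorithms with scalar coefficients, a positive semi-definite quadratic form limits the factor to $1-1/\sqrt\kappa+\mathcal O(1/\kappa)$.
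\end{abstract}

\section{Introduction}
The subject of this paper is the best convergence rate that can be proved with a Lyapunov function of the classical kind, when the optimization algorithm may be chosen freely.

Consider the minimization of a function $f$ in the class $\F_{m,L}$ of $m$-strongly convex functions on $\R^d$ with $L$-Lipschitz gradient. We write $x^\star$ for the minimizer, $f^\star=f(x^\star)$ and $\kappa=L/m$. We speak of a rate $\rho^2$ when $\|x_k-x^\star\|^2$, or equivalently $f(x_k)-f^\star$, is $\mathcal O(\rho^{2k})$. Gradient descent has $1-\rho^2=\mathcal O(1/\kappa)$. Nesterov's algorithms
\begin{equation}\label{eq:nest}
y_k=x_k+\beta(x_k-x_{k-1}),\qquad x_{k+1}=y_k-\alpha\nabla f(y_k)
\end{equation}
reach $\rho^2=1-1/\sqrt\kappa$ for suitable $\alpha$, $\beta$ \cite{N04}. They are discretizations of the damped oscillator
\begin{equation}\label{eq:ode}
\ddot x+\bar b\sqrt m\,\dot x+\nabla f(x)=0,
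\end{equation}
and they are commonly analyzed through an analogue of its mechanical energy,
\begin{equation}\label{eq:classical}
V_k(\xi)=\rho^{-2k}\Big(a_0\big(f(x)-f^\star\big)+(\xi-\xi^\star)^{\mathsf T}P(\xi-\xi^\star)\Big),\qquad a_0>0.
\end{equation}
Here $\xi$ is the state of the algorithm and $x$ the corresponding iterate.

Fazlyab et al.\ \cite{FRMP} gave a Linear Matrix Inequality (LMI) which ensures that \eqref{eq:classical} does not increase. Sanz-Serna and Zygalakis \cite{SZ} solved it analytically for \eqref{eq:nest} with $P\succeq0$. Their best rate is $1-1/\sqrt\kappa$. They showed that, at the standard parameter values, no other $P$ improves on it when a multiplier $\ell$ in the LMI is set to zero, and they suggested that little would be gained from $\ell>0$. Dobson, Sanz-Serna and Zygalakis \cite{DSZ} later allowed indefinite $P$ and brought $1-\rho^2$ close to $\sqrt{2/\kappa}$. This is still short of the rate $(1-1/\sqrt\kappa)^2$ of the triple momentum method \cite{VFL}, which is optimal in high dimension \cite{DT}. The known Lyapunov functions for optimal methods contain a term in $\|\nabla f\|^2$ \cite{CHVL,PPR}, and Park, Park and Ryu \cite{PPR} studied the accompanying gain of a factor $\sqrt2$. One may ask whether that term is needed, or whether a better algorithm, a longer memory or a non-quadratic energy could replace it.

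The negative results we know of do not decide this. The tests in \cite{TVL,UBTG} settle the existence of a quadratic Lyapunov function for one given linear method. The recent papers \cite{PS,PT} compute true worst-case rates, however these are proved. Closest to our question is the work of Lessard and Seiler \cite{LS}, who bound the rate certified by a prescribed integral quadratic constraint over linear algorithms with any finite memory. For the sector constraint, which uses no values of $f$, they find that gradient descent is optimal; see \cite{GIGM} for a related bound that covers general algorithms.

We consider \emph{value-based} Lyapunov functions (Definition~\ref{def:V}). They must be non-increasing from every state. They may depend in any way on the step number, the state, $x^\star$, $f^\star$ and the restriction of $f$ to a low-dimensional affine subspace determined by the state. Our results concern deterministic algorithms and bounds that hold in all dimensions:
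\begin{enumerate}
\item For $\kappa\ge4$, the best rate $\rho_1^2$ that a value-based Lyapunov function can certify, over all algorithms with one gradient evaluation per step, satisfies
\[
\left|\frac1{1-\rho_1^2}-\sqrt{\frac{\kappa+1}2}\,\right|\le\frac12 .
\]
The algorithms may be nonlinear and time-dependent and may have unlimited memory. Thus the constant $\sqrt2$ in \cite{DSZ} cannot be improved by any argument of this kind.
\item If decrease is only required after every $q$ evaluations, with $q$ fixed, the best factor over those evaluations is $1-(\sqrt2+2(q-1))/\sqrt\kappa+\mathcal O(1/\kappa)$. For the optimal algorithm the numerator is $2q$.
\item For $m=0$ and one evaluation per step, the best certifiable bound for $f(x_N)-f^\star$ is $(2+o(1))L\|x_0-x^\star\|^2/N^2$. This is Nesterov's bound \cite{N83}, and it is twice the optimal one \cite{KF,D17}.
\item For linear algorithms with scalar coefficients and any number of state variables, a function \eqref{eq:classical} with $P\succeq0$ requires $1/(1-\rho^2)>\sqrt\kappa-1$. This confirms the suggestion in \cite{SZ} about $\ell$. For the LMI with $\ell=0$, the rate $1-1/\sqrt\kappa$ is exactly optimal among these algorithms.
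\end{enumerate}

No single hard objective can prove the first three items, since faster algorithms do exist. Instead we change the objective after every step, in a way that the Lyapunov function cannot detect. It is known that certificates which use no values of $f$ remain valid when $f$ varies between steps \cite{LRP}. Our changes have, in addition, to preserve $f$ on the whole subspace explored so far.

Section~\ref{sec:prelim} contains the definitions. Items 1 and 2 are proved in Section~\ref{sec:main}, item 3 in Section~\ref{sec:convex} and item 4 in Section~\ref{sec:psd}. Section~\ref{sec:ode} interprets the results as step-size restrictions for \eqref{eq:ode}, and Section~\ref{sec:other} applies them to some well-known methods.

\section{Preliminaries}\label{sec:prelim}
Throughout, $0\le m<L$ and $M=L-m$. An \emph{objective} is a function $f\in\F_{m,L}$ together with a designated minimizer $x^\star$; the designation only matters if $m=0$.

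\subsection{Optimization methods}
A \emph{$q$-stage algorithm} has a state $\xi_k$ in an arbitrary set, and $\xi_0$ is determined by the starting point $x_0$. Step $k$ evaluates $f$ and $\nabla f$ at points $y_{k,1},\dots,y_{k,q}$. Each point is a function of $k$, $\xi_k$ and the earlier evaluations in the same step. The new state is a function of $k$, $\xi_k$ and the $q$ evaluations. We write
\[
\xi_{k+1}=\Psi_k(\xi_k,f),\qquad x_N=X(\xi_N),
\]
where $x_N$ is the approximation returned after $N\ge1$ steps. No regularity is asked of these maps, and they may depend on $m$, $L$, $d$ and $N$. The state may hold the complete history of the computation.

The algorithms in \cite{FRMP,SZ} have $q=1$ and
\begin{equation}\label{eq:ss}
\xi_{k+1}=A\xi_k+B\nabla f(y_k),\qquad y_k=C\xi_k,\qquad x_k=E\xi_k .
\end{equation}
By \emph{scalar coefficients} we mean that $A=\widehat A\otimes I_d$, and likewise for $B$, $C$, $E$ and $P$. The size of $\widehat A$ is arbitrary. So that each minimizer gives a fixed point, we assume that there is a vector $J$ with $\widehat AJ=J$ and $\widehat CJ=\widehat EJ=1$, and we set $\xi^\star=J\otimes x^\star$.

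\subsection{Value-based Lyapunov functions}
\begin{definition}\label{def:V}
A \emph{value-based Lyapunov function of width $n$} is a family of maps $V_k(\xi,f)\in\R\cup\{+\infty\}$, $0\le k\le N$, with the following properties.
\begin{enumerate}
\item[(V1)] $V_{k+1}(\Psi_k(\xi,f),f)\le V_k(\xi,f)$ for all $k<N$, all states $\xi$ and all objectives $f$.
\item[(V2)] For each $k$ and $\xi$ there is a set $S_k(\xi)$, the affine hull of at most $n$ points, such that $V_k(\xi,f)$ depends on the objective only through $x^\star$, $f^\star$ and the restriction of $f$ to $S_k(\xi)$.
\end{enumerate}
Let $\mathrm{err}(x)$ be either $\|x-x^\star\|^2$ or $f(x)-f^\star$. The family \emph{certifies} the bound $\mathrm{err}(x_N)\le\varepsilon\|x_0-x^\star\|^2$ if, for all $f$ and $\xi$,
\begin{equation}\label{eq:cert}
V_0(\xi_0,f)\le\varepsilon\|x_0-x^\star\|^2,\qquad V_N(\xi,f)\ge \mathrm{err}(X(\xi)).
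\end{equation}
\end{definition}

The Lyapunov functions \eqref{eq:classical} found in \cite{FRMP,SZ,DSZ} have width one. The definition also admits values at many past iterates, cross-terms such as $\ip{\nabla f(x_k)}{x_k-x_{k-1}}$, and the minimum of $f$ over the span of everything computed so far. It does not admit the terms $\|\nabla f(x_k)\|^2$ or $\ip{\nabla f(x_k)}{x_k-x^\star}$.

\begin{remark}
It matters that (V1) refers to all states, as the LMIs in those references do. If only the trajectory from $\xi_0$ were considered, any true bound would be certified by the constant $V_k=\varepsilon\|x_0-x^\star\|^2$. The value $+\infty$ allows one to impose any invariant that can be expressed through the data in (V2). A past gradient may be stored in $\xi$ and used in $V_k$, but the assertion that the stored vector equals $\nabla f$ at some point is not expressed through those data.
\end{remark}

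For $m>0$ we call $\rho$ \emph{certifiable with $q$ stages} if there is a constant $K$ with the following property. For each $N$ there is a width $n$ such that, in every dimension, some $q$-stage algorithm has a value-based Lyapunov function of width $n$ certifying $\|x_N-x^\star\|^2\le K\rho^{2N}\|x_0-x^\star\|^2$. We denote by $\rho_q$ the infimum of the certifiable $\rho$. Measuring the error by $f-f^\star$ would only change $K$.

\section{The best rate for value-based Lyapunov functions}\label{sec:main}
\subsection{The construction}
The argument has five steps. The first three also apply when $m=0$.

\emph{First step.} We build the function that will face one step of the algorithm. It is a variant of the hard function of Drori and Taylor \cite{DT}. Given vectors $s,b\in\R^{q+1}$ with positive entries, put
\[
\gamma_i=b_is_i-m\sum_{j>i}s_j^2,\qquad p_i=(0,\dots,0,-b_i,ms_{i+1},\dots,ms_{q+1}),\qquad 1\le i\le q+1,
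\]
and $\gamma_{q+2}=0$. We call $(s,b)$ a \emph{block} if
\begin{equation}\label{eq:block}
L(\gamma_i-\gamma_{i+1})\ge b_i(b_i+ms_i),\qquad 1\le i\le q+1.
\end{equation}
For $i=q+1$ this says that $b_{q+1}\le Ms_{q+1}$. The \emph{entry} and \emph{exit values} of the block are
\[
w=\gamma_1-\frac{\|p_1\|^2}{2M},\qquad w'=\gamma_{q+1}-\frac{b_{q+1}^2}{2M}.
\]
Let $Q$ be the convex hull of $0,p_1,\dots,p_{q+1}$ and define
\[
H(u)=\max_{p\in Q}\Big(\ip p{u-s}-\frac{\|p\|^2}{2M}\Big),\qquad u\in\R^{q+1}.
\]

\begin{lemma}\label{lem:block}
For every block, $H\in\F_{0,M}$ and:
\begin{enumerate}
\item[(a)] $H\ge0$, $H(s)=0$ and $H(0)=w$.
\item[(b)] If $i\le q$ and $u_j=0$ for all $j\ge i$, then $\partial_jH(u)=ms_j$ for all $j>i$.
\item[(c)] If $u_{q+1}=0$, then $H(u)\ge w'$, with equality at $u=(s_1,\dots,s_q,0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $H$ is convex and its gradient is the maximizing $p$. This is the projection of $M(u-s)$ onto $Q$, and so it is $M$-Lipschitz in $u$. Since $0\in Q$, we have $H\ge0=H(s)$. A point $p\in Q$ is the maximizer if and only if the vector $\tilde u=u-s-p/M$ satisfies
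\begin{equation}\label{eq:kkt}
\ip p{\tilde u}\ge0\quad\text{and}\quad\ip p{\tilde u}\ge\ip{p_j}{\tilde u}\ \text{ for all } j.
\end{equation}

For $u$ as in (b), let $p$ be the maximizer over the convex hull of $p_1,\dots,p_i$ only. Then $\ip p{\tilde u}\ge\ip{p_j}{\tilde u}$ for $j\le i$. The $j$-th entry of $p$ is $ms_j$ for $j>i$, and the $i$-th entry is at least $-b_i$. Hence $\tilde u_j=-Ls_j/M$ for $j>i$ and $\tilde u_i\le-s_i+b_i/M$. It follows that
\[
\ip p{\tilde u}\ge\ip{p_i}{\tilde u}\ge\frac{L\gamma_i-b_i(b_i+ms_i)}M\ge\frac LM\gamma_{i+1},\qquad
\ip{p_j}{\tilde u}=\frac LM\gamma_j\quad(j>i).
\]
By \eqref{eq:block} the $\gamma_j$ decrease to $\gamma_{q+2}=0$. Therefore \eqref{eq:kkt} holds and $\nabla H(u)=p$, which proves (b). The case $i=1$ gives $\nabla H(0)=p_1$ and $H(0)=w$.

The choice $p=p_{q+1}$ gives the inequality in (c). With this $p$ and $u=(s_1,\dots,s_q,0)$, the first $q$ entries of $\tilde u$ vanish and the last is $b_{q+1}/M-s_{q+1}\le0$. Thus $\ip p{\tilde u}\ge0\ge\ip{p_j}{\tilde u}$ for $j\le q$, and \eqref{eq:kkt} gives equality.
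\end{proof}

\emph{Second step.} We assemble $N$ objectives. Blocks $(s^k,b^k)$, $0\le k<N$, with functions $H_k$ and values $w_k$, $w_k'$, are said to be \emph{matched} if
\begin{equation}\label{eq:match}
\|s^{k}\|=s^{k-1}_{q+1},\qquad w_{k}=w'_{k-1},\qquad 1\le k<N.
\end{equation}
Take $x_0$ as the origin. Consider an orthonormal list formed by vectors $e_{k,i}$, $0\le k<N$, $1\le i\le q$, in lexicographic order, followed by one more vector $e_N$. The list will be chosen in the third step. Set
\[
x^\star=\sum_{k=0}^{N-1}\sum_{i=1}^q s^k_ie_{k,i}+s^{N-1}_{q+1}e_N.
\]
By \eqref{eq:match}, $\|x^\star\|=\|s^0\|$, and the terms that come after $e_{k,q}$ add up to $s^k_{q+1}v_k$ for a unit vector $v_k$. Write $U_kx=(\ip{e_{k,i}}x)_{i=1}^q$ and define
\begin{equation}\label{eq:fk}
f_k(x)=\frac m2\|x-x^\star\|^2+\sum_{j<k}\big(H_j(U_jx,0)-w_j'\big)+H_k\big(U_kx,\ip{v_k}x\big),\qquad 0\le k<N.
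\end{equation}
These functions have three properties.
\begin{enumerate}
\item[(P1)] \emph{$f_k\in\F_{m,L}$, and it attains its minimum value $0$ at $x^\star$.} Indeed, the terms after the first are convex, $M$-smooth functions of mutually orthogonal components of $x$. By Lemma~\ref{lem:block}(a) and (c), every term is nonnegative and vanishes at $x^\star$.
\item[(P2)] \emph{If $k\ge1$ and $x$ is orthogonal to $e_{k,1}$ and to all later vectors, then $f_k(x)=f_{k-1}(x)$.} In this case $U_kx=0$ and $\ip{v_k}x=\ip{v_{k-1}}x=0$. The difference is then $H_k(0)-w'_{k-1}=0$.
\item[(P3)] \emph{If $y$ is orthogonal to $e_{k,i}$ and to all later vectors, then $f_k(y)$ and $\nabla f_k(y)$ are determined by $y$ and the vectors up to $e_{k,i}$.} For the value this follows from \eqref{eq:fk}, as $\|x^\star\|$ is fixed. In the gradient, Lemma~\ref{lem:block}(b) shows that $H_k$ contributes $m\sum_{i<j\le q}s^k_je_{k,j}+ms^k_{q+1}v_k$ along the later vectors. This cancels the corresponding part of $-mx^\star$.
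\end{enumerate}

\emph{Third step.} We choose the list while the algorithm runs, as with the resisting oracles of Nemirovski and Yudin \cite{NY}.

\begin{lemma}\label{lem:chain}
Consider $N$ matched blocks and a $q$-stage algorithm with a value-based Lyapunov function of width $n$. Assume that
\begin{equation}\label{eq:dim}
d\ge(n+2q)N+2.
\end{equation}
Then the list may be chosen so that the states $\xi_{k+1}=\Psi_k(\xi_k,f_k)$ and the point $x_N=X(\xi_N)$ satisfy
\[
V_N(\xi_N,f_{N-1})\le V_0(\xi_0,f_0),\qquad \|x_N-x^\star\|\ge s^{N-1}_{q+1},\qquad f_{N-1}(x_N)\ge w'_{N-1}.
\]
\end{lemma}

\begin{proof}
When the algorithm asks for an evaluation at $y_{k,i}$, choose a unit vector $e_{k,i}$ orthogonal to the earlier vectors, to all evaluation points up to and including $y_{k,i}$, and to the sets $S_j(\xi_j)$, $j\le k$. Answer with the value and gradient prescribed by (P3). At the end choose $e_N$ orthogonal to all these objects and to $x_N$. There are never more than $(n+2q)N+1$ linear conditions, so \eqref{eq:dim} makes each choice possible. All later vectors are orthogonal to $y_{k,i}$, and hence the answers given in step $k$ are those of the function $f_k$ defined by the completed list.

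By (P2), $f_k$ and $f_{k-1}$ agree on $S_k(\xi_k)$. By (P1), they have the same designated minimizer and the same minimum. Thus (V1) and (V2) give
\[
V_{k+1}(\xi_{k+1},f_k)\le V_k(\xi_k,f_k)=V_k(\xi_k,f_{k-1}),\qquad 1\le k<N.
\]
Together with $V_1(\xi_1,f_0)\le V_0(\xi_0,f_0)$, this proves the first inequality. The other two follow from $x_N\perp e_N=v_{N-1}$ and Lemma~\ref{lem:block}(c).
\end{proof}

It remains to find good blocks. Multiplying $m$, $L$ and $b$ by a common factor preserves \eqref{eq:block} and multiplies $w$, $w'$ by that factor. For $m>0$ we may therefore take $m=1$, $L=\kappa$. Moreover it is enough to find one block and one number $\rho\in(0,1)$ with
\begin{equation}\label{eq:selfsim}
s_{q+1}=\rho\|s\|,\qquad w'=\rho^2w.
\end{equation}
Indeed the pairs $(\rho^ks,\rho^kb)$ are then matched blocks, and $s^{N-1}_{q+1}=\rho^N\|s^0\|$.

\emph{Fourth step.} Let $q=1$ and $\kappa\ge4$. The number $\Lambda=\sqrt{(\kappa+1)/2}-3/2$ is positive and satisfies
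\begin{equation}\label{eq:Lambda}
(2\Lambda+2)^2+4\Lambda=2M-1.
\end{equation}
Take $s=(1,\sqrt\Lambda)$ and $b_2=\sqrt\Lambda$, and let $b_1\in[1,2\Lambda+2]$ solve
\[
b_1-\frac{b_1^2-1}{2M}=2\Lambda+1.
\]
A solution exists, since the left-hand side equals $1$ at $b_1=1$ and, by \eqref{eq:Lambda}, exceeds $2\Lambda+1$ at $b_1=2\Lambda+2$. Now $\gamma_1=b_1-\Lambda$, $\gamma_2=\Lambda$, $b_2\le Ms_2$ and
\[
\kappa(\gamma_1-\gamma_2)-b_1(b_1+1)=\tfrac12\big(2M-1-b_1^2-4\Lambda\big)\ge0.
\]
We thus have a block. Its values are
\[
w=\Big(1-\frac1{2M}\Big)(\Lambda+1),\qquad w'=\Big(1-\frac1{2M}\Big)\Lambda,
\]
so that \eqref{eq:selfsim} holds with $\rho^2=\Lambda/(\Lambda+1)$.

\emph{Fifth step.} Let $q$ be arbitrary and let $\delta=1/\sqrt\kappa$ be small. Put $\mu_1=\sqrt2$, $\mu_2=\dots=\mu_q=2$ and
\begin{equation}\label{eq:cq}
c_q=\sqrt2+2(q-1)=\sum_{i=1}^q\mu_i=\frac2{\mu_1}+\sum_{i=2}^q\frac4{\mu_i}.
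\end{equation}
For a parameter $t\in[1,2]$ take $s_i^2=t\mu_i\delta$ for $i\le q$, and $s_{q+1}^2=\rho^2=1-tc_q\delta$. Then $\|s\|=1$. Choose $b_1,\dots,b_q$ successively so that $\gamma_1=1$ and \eqref{eq:block} is an equality for $i<q$. Induction on $i\le q$ gives
\[
\gamma_i=1+\mathcal O(\delta),\qquad b_is_i=2+\mathcal O(\delta),\qquad \frac{b_i^2}\kappa=\frac{4\delta}{t\mu_i}+\mathcal O(\delta^2),
\]
where the implied constants depend only on $q$. In particular these $b_i$ are positive and $w=1-2\delta/(t\mu_1)+\mathcal O(\delta^2)$. Using \eqref{eq:cq},
\[
\gamma_q-\frac{b_q(b_q+s_q)}\kappa=1-\frac\delta t\sum_{i=1}^q\frac4{\mu_i}+\mathcal O(\delta^2)=w-\frac{c_q\delta}t+\mathcal O(\delta^2).
\]
Let $b_{q+1}$ be the smaller root of $\rho b_{q+1}-b_{q+1}^2/(2M)=\rho^2w$, so that \eqref{eq:selfsim} holds. Then $b_{q+1}=1+\mathcal O(\delta)\le M\rho$ and
\[
\gamma_{q+1}=\rho^2w+\mathcal O(\delta^2)=w-tc_q\delta+\mathcal O(\delta^2).
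\]
Only the case $i=q$ of \eqref{eq:block} is left. By the last two displays, it holds whenever $t-1/t\ge K\delta$, for a constant $K$ that depends only on $q$. We take $t=1+K\delta$ and obtain $\rho^2=1-c_q\delta-Kc_q\delta^2$.

The five steps combine into the following lower bound.

\begin{theorem}\label{th:lower}
Let $m>0$ and assume \eqref{eq:dim}. Suppose that a $q$-stage algorithm has a value-based Lyapunov function of width $n$ that certifies $\|x_N-x^\star\|^2\le\varepsilon\|x_0-x^\star\|^2$.
\begin{enumerate}
\item If $q=1$ and $\kappa\ge4$, then
\[
\varepsilon\ge\bigg(1-\frac1{\sqrt{(\kappa+1)/2}-1/2}\bigg)^N.
\]
\item For each $q$ there are constants $K_q$ and $\kappa_q$ such that, if $\kappa\ge\kappa_q$, then
\[
\varepsilon\ge\Big(1-\frac{c_q}{\sqrt\kappa}-\frac{K_q}\kappa\Big)^N.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:chain} to the blocks $(\rho^ks,\rho^kb)$ given by the fourth or the fifth step. From \eqref{eq:cert},
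\[
\rho^{2N}\|s\|^2\le\|x_N-x^\star\|^2\le V_N(\xi_N,f_{N-1})\le V_0(\xi_0,f_0)\le\varepsilon\|s\|^2.\qedhere
\]
\end{proof}

\subsection{Optimality}
We next show that the constants $c_q$ are attained. For $\kappa\ge4$ set
\[
\eta_1=\sqrt{\frac m{2M}},\qquad \eta_2=\dots=\eta_q=\sqrt{\frac mM},\qquad \tau_i=2\eta_i(1-\eta_i)\in(0,1).
\]
The state is a pair $(x,z)$, initially $(x_0,x_0)$, and the approximation returned is $z$. One step maps $(x^0,z^0)$ to $(x^q,z^q)$ through the stages $i=1,\dots,q$:
\begin{subequations}\label{eq:alg}
\begin{align}
y^i&=(1-\tau_i)x^{i-1}+\tau_iz^{i-1},\\
x^i&=y^i-\frac1L\nabla f(y^i),\\
z^i&=(1-\eta_i)z^{i-1}+\eta_i\Big(y^i-\frac1m\nabla f(y^i)\Big).
\end{align}
\end{subequations}
For $q=1$ the next result has the same leading term as the rate in \cite{DSZ}. The stages $i\ge2$ are handled as in the analyses of the triple momentum method \cite{VFL,CHVL}.

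\begin{theorem}\label{th:upper}
Let $m>0$ and $\kappa\ge4$. For every $f\in\F_{m,L}$ and every $(x^0,z^0)$, the function
\begin{equation}\label{eq:energy}
\mathcal E(x,z)=f(x)-f^\star-\frac m2\|x-x^\star\|^2+m\|z-x^\star\|^2
\end{equation}
satisfies $\mathcal E(x^q,z^q)\le\rho^2\mathcal E(x^0,z^0)$ with $\rho^2=\prod_{i=1}^q(1-\tau_i)$.
\end{theorem}

\begin{proof}
Take $x^\star=0$. The function $W=f-f^\star-\frac m2\|\cdot\|^2$ belongs to $\F_{0,M}$ and $W\ge0=W(0)$. Put
\[
g_i=\nabla W(y^i),\qquad \tilde y^i=y^i-\frac{g_i}M,\qquad G_i=W(y^i)-\frac{\|g_i\|^2}{2M},\qquad G_0=W(x^0),\qquad\theta=\frac ML.
\]
Then $x^i=\theta\tilde y^i$, $z^i=(1-\eta_i)z^{i-1}-\eta_ig_i/m$ and, by smoothness, $G_i\ge W(\tilde y^i)\ge0$. We use the inequality \cite[Theorem 2.1.5]{N04}
\[
W(v)\ge W(y^i)+\ip{g_i}{v-y^i}+\frac1{2M}\|\nabla W(v)-g_i\|^2,\qquad v\in\R^d.
\]
The choices $v=0$ and, for $i\ge2$, $v=y^{i-1}$ give
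\begin{equation}\label{eq:two}
G_i\le\ip{g_i}{y^i}-\frac{\|g_i\|^2}M,\qquad G_i\le G_{i-1}+\ip{g_i}{y^i-\tilde y^{i-1}}-\frac{\|g_i\|^2}M.
\end{equation}
Averaging with weights $1-\theta$ and $\theta$, and using $G_{i-1}\ge0$, we find
\begin{equation}\label{eq:three}
G_i\le G_{i-1}+\ip{g_i}{y^i-x^{i-1}}-\frac{\eta_i^2}m\|g_i\|^2.
\end{equation}
This also holds for $i=1$, where it is just the convexity of $W$. We now average \eqref{eq:three} and the first inequality in \eqref{eq:two} with weights $1-\tau_i$ and $\tau_i$, and we expand $\|z^i\|^2$:
\begin{align*}
G_i&\le(1-\tau_i)G_{i-1}+\tau_i\ip{g_i}{z^{i-1}}-\frac{\eta_i^2}m\|g_i\|^2,\\
m\|z^i\|^2&=(1-\eta_i)^2m\|z^{i-1}\|^2-\tau_i\ip{g_i}{z^{i-1}}+\frac{\eta_i^2}m\|g_i\|^2.
\end{align*}
Since $(1-\eta_i)^2\le1-\tau_i$, we get $G_i+m\|z^i\|^2\le(1-\tau_i)(G_{i-1}+m\|z^{i-1}\|^2)$. Finally, $W(x^q)\le\theta W(\tilde y^q)\le G_q$.
\end{proof}

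This leads to our main result.

\begin{theorem}\label{th:main}
Let $m>0$. For each fixed $q$, as $\kappa\to\infty$,
\[
\rho_q^2=1-\frac{\sqrt2+2(q-1)}{\sqrt\kappa}+\mathcal O\Big(\frac1\kappa\Big).
\]
Furthermore, for every $\kappa\ge4$,
\[
\sqrt{\frac{\kappa+1}2}-\frac12\le\frac1{1-\rho_1^2}\le\sqrt{\frac{\kappa+1}2}+\frac12.
\]
\end{theorem}

\begin{proof}
The lower bounds for $\rho_q$ follow from Theorem~\ref{th:lower} by taking $N$-th roots and letting $N\to\infty$. For the upper bounds, let $\rho$ be as in Theorem~\ref{th:upper}. Then $V_k=\rho^{2(N-k)}\mathcal E/m$ is value-based, has width one and certifies
\[
\|z_N-x^\star\|^2\le\frac{\kappa+1}2\,\rho^{2N}\|x_0-x^\star\|^2.
\]
Here $1-\rho^2=2\sum_i\eta_i+\mathcal O(1/\kappa)=c_q/\sqrt\kappa+\mathcal O(1/\kappa)$. For $q=1$ and $a=\sqrt{(\kappa-1)/2}$,
\[
\frac1{1-\rho^2}=a+\frac12+\frac1{4a-2}\le\sqrt{a^2+1}+\frac12.
\]
The last inequality is equivalent to $3a-2\ge\sqrt{a^2+1}$, which holds for $a\ge\sqrt{3/2}$.
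\end{proof}

Thus one value of $f$ and a quadratic form in two vectors already do as well, to leading order, as any value-based Lyapunov function.

\section{Convex objectives}\label{sec:convex}
For $m=0$ we use blocks that change shape from step to step.

\begin{theorem}\label{th:convex}
Let $m=0$ and $q=1$, and assume \eqref{eq:dim}. If a value-based Lyapunov function of width $n$ certifies $f(x_N)-f^\star\le\varepsilon\|x_0-x^\star\|^2$, then
\[
\varepsilon\ge\frac{2L}{(N+1)(N+7\ln N+17)}.
\]
The value $\varepsilon=2L/(N(N+1))$ is certified, with width one, for a version of Nesterov's algorithm.
\end{theorem}

\begin{proof}
Take $L=1$ and $w_k=1/(k+1)$, so that $w_k-w_{k+1}=w_kw_{k+1}$. For $0\le k<N$ and $j=N-k$, define
\[
\beta_k=\Big(\frac{2j\,w_kw_{k+1}}{j+4}\Big)^{1/2},\qquad \sigma_k=\frac{w_k}{\beta_k}+\frac{\beta_k}2,\qquad D_k=D_{k+1}+\sigma_k^2,\qquad D_N=\frac52.
\]
Then
\begin{equation}\label{eq:sigma}
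2\sigma_k^2=(1+w_k)\Big(1+\frac4j\Big)+2w_k+\frac{\beta_k^2}2\ge1,
\end{equation}
and hence $D_{k+1}\ge(j+4)/2$. Set
\[
s^k=\big(\sigma_k,\sqrt{D_{k+1}}\big),\qquad b^k=(\beta_k,\beta_k'),\qquad
\beta_k'=\sqrt{D_{k+1}}-\sqrt{D_{k+1}-2w_{k+1}}\le\frac{2w_{k+1}}{\sqrt{D_{k+1}}}.
\]
For this pair $\gamma_1=w_k+\beta_k^2/2$ and $\gamma_2=w_{k+1}+\beta_k'^2/2$, so the entry and exit values are $w_k$ and $w_{k+1}$. Condition \eqref{eq:block} is clear for $i=2$. For $i=1$ it follows from
\[
\frac{\beta_k^2+\beta_k'^2}2\le w_kw_{k+1}\Big(\frac j{j+4}+\frac4{j+4}\Big)=w_k-w_{k+1}.
\]
We thus have matched blocks, and Lemma~\ref{lem:chain} with \eqref{eq:cert} gives $w_N\le\varepsilon D_0$. Now sum \eqref{eq:sigma} over $k$. We have $\sum w_k=\sum1/j\le1+\ln N$ and $\sum\beta_k^2/2\le1$. Also $\sum w_k/j\le1$, because $(k+1)(N-k)\ge N$. Hence $2D_0\le N+7\ln N+17$, which proves the lower bound.

The upper bound is classical \cite{N83}. With $A_k=k(k+1)/4$ and $\alpha_k=A_{k+1}-A_k$, let
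\[
y_k=\frac{A_kx_k+\alpha_kz_k}{A_{k+1}},\qquad x_{k+1}=y_k-\nabla f(y_k),\qquad z_{k+1}=z_k-\alpha_k\nabla f(y_k),\qquad z_0=x_0.
\]
By smoothness and convexity, from any state the quantity $A_k(f(x_k)-f^\star)+\frac12\|z_k-x^\star\|^2$ changes by at most $\frac12(\alpha_k^2-A_{k+1})\|\nabla f(y_k)\|^2\le0$. Division by $A_N$ gives the required $V_k$.
\end{proof}

\section{Positive semi-definite quadratic forms}\label{sec:psd}
The quadratic part of \eqref{eq:energy} is indefinite. We now return to the requirement $P\succeq0$ of \cite{FRMP,SZ}. Write $x=E\xi$, $y=C\xi$, $\xi^+=A\xi+Bu$, $x^+=E\xi^+$ and $\|\xi\|_P^2=\xi^{\mathsf T}P\xi$. The LMI of \cite[Theorem 3.2]{FRMP}, as used in \cite{SZ}, says that for some $\ell\ge0$ and all $\xi$, $u$,
\begin{align}
&\|\xi^+\|_P^2-\rho^2\|\xi\|_P^2+a_0\Big(\ip u{x^+-y}+\frac L2\|x^+-y\|^2\Big)+a_0\rho^2\Big(\ip u{y-x}-\frac m2\|y-x\|^2\Big)\notag\\
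&\qquad+a_0(1-\rho^2)\Big(\ip uy-\frac m2\|y\|^2\Big)+\frac\ell{m+L}\ip{u-my}{Ly-u}\le0.\label{eq:lmi}
\end{align}
It implies that \eqref{eq:classical} is non-increasing from every state, for every $f\in\F_{m,L}$.

\begin{theorem}\label{th:psd}
Let $m>0$. Consider an algorithm \eqref{eq:ss} and a function \eqref{eq:classical} with scalar coefficients, $P\succeq0$ and $0<\rho<1$.
\begin{enumerate}
\item If \eqref{eq:classical} is non-increasing from every state for the quadratic $f(x)=\frac12x^{\mathsf T}\mathrm{diag}(m,L)\,x$ on $\R^2$, then
\[
\frac1{1-\rho^2}\ge\sqrt\kappa-1+\frac1{\sqrt\kappa}.
\]
In particular this holds whenever \eqref{eq:lmi} is satisfied, for any $\ell\ge0$.
\item If \eqref{eq:lmi} is satisfied with $\ell=0$, then $1/(1-\rho^2)\ge\sqrt\kappa$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $\omega>0$,
\[
\min_{t\in\R}\frac{(1-t)^2+\omega(1-\kappa t)^2}{1+\omega}=\frac{\omega(\kappa-1)^2}{(1+\omega)(1+\omega\kappa^2)}.
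\]
At both $\omega=\kappa^{-3/2}$ and $\omega=\kappa^{-1/2}$ this equals $\chi=(\sqrt\kappa-1)^2/(\kappa-\sqrt\kappa+1)$. Hence, for $v=(1,\kappa^{-3/4})$, $g=\nabla f(v)$ and all real $c$, $t$,
\[
\|cv+tg\|^2\ge\chi c^2\|v\|^2,\qquad f(v+tg)\ge\chi f(v).
\]
Start from $\xi=J\otimes v$. Then $\xi^+=J\otimes v+\widehat B\otimes g$ and $f(x^+)\ge\chi f(x)$. Writing $\widehat P=\sum_l r_lr_l^{\mathsf T}$, we also have
\[
\|\xi^+\|_P^2=\sum_l\big\|(r_l^{\mathsf T}J)v+(r_l^{\mathsf T}\widehat B)g\big\|^2\ge\chi\|\xi\|_P^2.
\]
Therefore $\rho^2\ge\chi$, which is the first assertion.

For the second we may take $d=1$ and $a_0=1$. The choice $\xi=J$, $u=0$ in \eqref{eq:lmi} gives $\|J\|_P^2\le m/2$. Next choose $\xi=J$, $u=\sqrt{mL}$. The first bracket in \eqref{eq:lmi} is at least $-u^2/(2L)=-m/2$, and $\|\xi^+\|_P^2\ge0$. Thus
\[
0\ge-\rho^2\frac m2-\frac m2+(1-\rho^2)\Big(\sqrt{mL}-\frac m2\Big)=(1-\rho^2)\sqrt{mL}-m.\qedhere
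\]
\end{proof}

The construction in \cite{SZ} has $\ell=0$ and $1/(1-\rho^2)=\sqrt\kappa$, so it attains the second bound. By the first bound, no change of multiplier, matrix $P\succeq0$ or linear algorithm can lower this number by as much as one.

\section{Connection with the differential equation}\label{sec:ode}
For $\bar b=3/\sqrt2$ and $z=x+\dot x/\sqrt{2m}$, equation \eqref{eq:ode} becomes
\[
\dot x=\sqrt{2m}\,(z-x),\qquad \dot z=\sqrt{\frac m2}\Big(x-z-\frac1m\nabla f(x)\Big).
\]
Along its solutions, $e^{\sqrt{2m}\,t}\mathcal E(x,z)$ does not increase \cite{ADR}. For fixed $f$ and $L\to\infty$, each stage of \eqref{eq:alg} is a consistent step for this system, of length $\eta_i\sqrt{2/m}$. This length is $1/\sqrt M$ for the first stage and $\sqrt{2/M}$ for the others.

Suppose that some $q$-stage integrator with step-size $h$ inherits the decay of the differential equation, in the sense that value-based Lyapunov functions certify for it the dimension-free rate $\rho^2=e^{-\sqrt{2m}\,h}$. Then $\sqrt{2m}\,h\le-\ln\rho_q^2$, and Theorem~\ref{th:main} gives
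\[
h\sqrt L\le1+\sqrt2\,(q-1)+\mathcal O(1/\sqrt\kappa).
\]
For $q=1$ this is, to leading order, the condition $\alpha=h^2\le1/L$ imposed in \cite{SZ,DSZ}. At this decay rate the condition is therefore forced by the type of Lyapunov function, whichever integrator is used.

\section{Triple momentum and other methods}\label{sec:other}
The triple momentum method has $\rho=1-1/\sqrt\kappa$ \cite{VFL}. For $\kappa\ge16$,
\[
\frac1{1-\rho^2}=\frac\kappa{2\sqrt\kappa-1}\le\frac{\sqrt\kappa}2+\frac27<\sqrt{\frac\kappa2}-\frac12,
\]
so by Theorem~\ref{th:main} its rate is not certifiable with one stage. Grouping $q$ iterations into one step gives the factor $1-2q/\sqrt\kappa+\mathcal O(1/\kappa)$. Since $2q-c_q=2-\sqrt2$, this is not certifiable either, for fixed $q$ and large $\kappa$. To leading order, each time a proof passes through a value-based Lyapunov function it loses the progress of $1-1/\sqrt2$ gradient evaluations.

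The obstruction also appears inside the family \eqref{eq:nest}. Pasechnyuk-Vilensky and Tak\'a\v c \cite{PT} show that the best worst-case rate in that family has $1-\rho^2\sim\sqrt{8/(3\kappa)}$, with $\alpha\sim4/(3L)$. As $8/3>2$, no value-based Lyapunov function can establish this rate in all dimensions for large $\kappa$. Similarly, the optimized gradient method satisfies $f(x_N)-f^\star\le L\|x_0-x^\star\|^2/(N+1)^2$ on $\F_{0,L}$ \cite{KF}. For large $N$, Theorem~\ref{th:convex} excludes a one-stage, dimension-free, value-based certificate of that bound.

We have not treated randomized algorithms, nor sets $S_k$ that depend on $x^\star$. In particular we do not know the best rate when $\ip{\nabla f(x_k)}{x_k-x^\star}$ is admitted in the Lyapunov function but $\|\nabla f(x_k)\|^2$ is not.

\end{document}
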